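# The Price of Modeling the Features: Exact Rate Exponents for Dirichlet Process Mixture Classifiers on Manifolds

Claude

*Autonomous unpublished manuscript*

**ABSTRACT.** A classifier can be obtained by fitting a Dirichlet process mixture to features and labels jointly. We study the model of Bhattacharya and Dunson on a compact $d$-dimensional manifold, with Gaussian-type kernels that share one precision. Our conditions allow a gamma prior on the precision when $d\ge2$. The true density is any continuous positive one whose feature density and class probabilities have positive Sobolev indices $\gamma$ and $\beta$. Suppose that $n$ out of about $n^\tau$ features are labeled, and put $\xi=\max\{\tau d/(2\gamma+d),\,d/(2\beta+d)\}$. If $\xi\le1$, the excess Brier risk $R_n$ satisfies $\limsup \log R_n/\log n=\xi-1$. Thus a feature density rougher than the class probabilities costs a power of $n$, and unlabeled data raise the cost. If $\xi>1$, the predictive probabilities converge along a subsequence to their prior mean, whatever the true class probabilities are. Both statements hold along the full sequence under a regularity condition on spectral tails. The results apply to von Mises-Fisher mixtures on hyperspheres.

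*Key words and phrases.* Classification; Dirichlet process mixture; Joint modeling; Lower bound; Manifold; Semi-supervised learning.

## 1. Introduction

Let $X$ be a feature on a manifold $\mathbb X$ and $Y\in\mathbb Y=\{1,\dots,L\}$, $L\ge 2$, its label. Model-based classification needs an estimate of $p(y,x)=\Pr(Y=y\mid X=x)$. A standard nonparametric Bayes method is to fit a Dirichlet process (DP) mixture to the joint density $f(x,y)=g(x)p(y,x)$ and then condition on $x$ ([12]; [16]; [10]). Bhattacharya and Dunson [3] developed this method on manifolds and proved that it is consistent. It leads to simple Gibbs samplers, and it can absorb unlabeled features with no change to the model.

The method also fits $g$, which is not of interest, and consistency does not say what this costs. Contraction theorems for the joint density ([11]; [17]) give upper bounds governed by the rougher of $g$ and $p$. They leave open whether the ratio $f/g$ converges faster, as it would if the errors in numerator and denominator cancelled. Models for the conditional distribution alone adapt to its smoothness without smoothness assumptions on $g$ [14]. Recent work on DP mixtures treats consistency under weaker prior conditions [2] and clustering when the truth is a finite mixture [1].

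The closest earlier work is that of Wade, Dunson, Petrone and Trippa [18]. They observed that with many covariates the feature likelihood dominates the partition, so that responses are predicted from needlessly small clusters. We prove that this mechanism changes the rate of convergence, already in fixed dimension, and we compute the exponent. Lower bounds on posterior rates, and the selection of a smoothing parameter by the marginal likelihood, have been studied for Gaussian and series priors ([5]; [15]). We know of no earlier matching lower bound for the predictive rule of a joint DP mixture. Ours holds at each individual truth covered by the assumptions.

For correctly specified, identifiable finite mixtures, unlabeled data are known to help [4]. When they hurt, the usual explanation is a wrong model [6]. Here the truth lies in the Kullback-Leibler (KL) support of the prior, yet polynomially many unlabeled features can make a consistent classifier inconsistent. A similar collapse to a constant is known for graph Laplacian regularization [13], for different reasons.

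The rest of the article is arranged as follows. §2 gives the exponent and compares joint with conditional fitting. §3 treats unlimited unlabeled data under much more general priors. §4 specializes to the sphere, and §5 discusses what is left open. All proofs are in the Appendix (§6).

## 2. Rate of the Joint Model Classifier

**2.1. Model and assumptions.** Let $\mathbb X$ be a smooth compact connected $d$-dimensional submanifold, without boundary, of a Euclidean space. Densities and unmarked integrals on $\mathbb X$ refer to its volume form $V$. We use the kernel
$$K(x;\mu,\kappa)=c(\mu,\kappa)^{-1}\exp(-\kappa|x-\mu|^2/2),\qquad x,\mu\in\mathbb X,\quad \kappa\ge0,$$
normalized to be a density in $x$. With $S_{L-1}$ the probability simplex, the model of [3] is
$$f(x,y)=\int \nu_yK(x;\mu,\kappa)\,P(d\mu\,d\nu),\qquad P=\sum_{j\ge1}w_j\delta_{(\mu_j,\nu_j)},\tag{2.1}$$
where $P$ is a probability measure on $\mathbb X\times S_{L-1}$. We call the $\nu_j$ marks, and write $g=\sum_yf(\cdot,y)$ and $p=f/g$. The true values are $f_t$, $g_t$ and $p_t$.

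Of $N\ge n$ independent pairs from $f_t$, we observe $\mathcal D=(X_1,\dots,X_N,Y_1,\dots,Y_n)$. The setting of [3] is $N=n$. Let $\hat f$ and $\hat g$ be the posterior means of $f$ and $g$. The predictive probability of label $y$ at a new feature $x$ is $\hat p(y,x)=\hat f(x,y)/\hat g(x)$. Its excess Brier risk is
$$R_n=E\sum_y\int\{\hat p(y,x)-p_t(y,x)\}^2g_t(x)\,V(dx).$$

To measure smoothness, let $E_M$ be the $L^2$ projection on the first $M$ eigenfunctions of the Laplacian, and put $T_\phi(M)=\|\phi-E_M\phi\|_2^2$. Projections act coordinatewise on vector-valued functions. By Weyl's law, the *Sobolev index* of $\phi$ is
$$\sup\{s:\phi\in H^s(\mathbb X)\}=\liminf_{M\to\infty}\frac{-d\log T_\phi(M)}{2\log M}\in[0,\infty].\tag{2.2}$$
Call $\phi$ *regular* if this lower limit is a limit. We assume the following.

**A1:** $P\sim DP(w_0P_0)$ with $P_0=P_{01}\otimes\mathrm{Diri}(\mathbf a)$, where $P_{01}$ has a density bounded away from zero.

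**A2:** $\kappa\sim\pi$ independently of $P$. For some $b_1,b_2>0$ and all large $t$, $\pi[t,2t]\ge\exp(-b_1t^{d/2})$ and $\pi[t,\infty)\le\exp(-t^{b_2})$.

**A3:** $f_t$ is continuous and positive. The Sobolev indices $\gamma$ of $g_t$ and $\beta$ of $p_t$ lie in $(0,\infty]$.

**A4:** $\log N/\log n\to\tau\in[1,\infty)$.

Every gamma prior satisfies **A2** when $d\ge2$. Apart from the positivity of the indices, **A3** is the condition on the truth used in [3].

**2.2. The exponent.** Let $\bar a=\mathbf a/\sum_ya_y$ be the prior mean of the class probabilities, and define
$$\xi=\max\Big\{\frac{\tau d}{2\gamma+d},\ \frac{d}{2\beta+d}\Big\}.\tag{2.3}$$

THEOREM 2.1. *Assume **A1-A4**.*

*(a) If $\xi\le1$, then*
$$\limsup_{n\to\infty}\frac{\log R_n}{\log n}=\xi-1 .$$
*This is a limit if the first term attains the maximum in (2.3) and $g_t$ is regular, or if the second does and $p_t$ is regular.*

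*(b) If $\xi>1$, that is, if $\tau>1+2\gamma/d$, then along a subsequence*
$$E\sum_y\int|\hat p(y,\cdot)-\bar a_y|\,g_t\to0,\qquad R_n\to\sum_y\int\{\bar a_y-p_t(y,\cdot)\}^2g_t .$$
*If $g_t$ is regular, these hold along the full sequence.*

With no unlabeled data the exponent is $-2s/(2s+d)$, where $s=\min(\beta,\gamma)$. Smoothness of $p_t$ beyond that of $g_t$ is therefore wasted, even when $p_t$ is constant. With unlabeled data the classifier is consistent for $\tau<1+2\gamma/d$. It is inconsistent for $\tau>1+2\gamma/d$, unless $p_t\equiv\bar a$.

The reason is that the features force the posterior to use about $N^{d/(2\gamma+d)}$ components. Each has its own mark, and all the marks must be learned from $n$ labels. The difficulty in part (a) is that $\hat p$ averages over all configurations of the components, and this averaging might remove the noise. We exclude this with an identity that relates the posterior variance to the dependence of $\hat p$ on the observed labels.

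REMARK 2.1. For $L=2$, let the two kinds of misclassification cost $t$ and $1-t$, and threshold $\hat p(1,\cdot)$ at $t$. The excess risk of this rule, integrated over $t\in(0,1)$, equals $R_n/4$. So the theorem also gives the exponent of the excess classification risk averaged over costs.

**2.3. Comparison with conditional fitting.** Keep the same prior, but update it with $\prod_{i\le n}p(Y_i,X_i)$ only. Let $\tilde R_n$ be the risk of the resulting posterior mean of $p$. The next result is an analogue, for this prior, of the upper bound in [14].

PROPOSITION 2.2. *Assume **A1-A3**, and that $\pi[t,\infty)\le e^{-bt}$ for some $b>0$ and all large $t$. Then*
$$\limsup_{n\to\infty}\frac{\log\tilde R_n}{\log n}\le-\frac{2\beta}{2\beta+d}.$$

Under the assumptions of both results, and if $p_t\not\equiv\bar a$, the joint fit thus never has a better exponent than the conditional fit. It has a strictly worse one whenever $\tau(2\beta+d)>2\gamma+d$. The loss comes from the likelihood of the features.

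## 3. Unlimited Unlabeled Data

One might try to avoid Theorem 2.1(b) by replacing the DP, or by learning the distribution of the marks. When $N\to\infty$ with $n$ fixed, neither change prevents the collapse.

THEOREM 3.1. *In (2.1), give $(\kappa,(w_j,\mu_j)_{j\ge1})$ any prior with $g_t$ in its KL support. Independently, let $(\nu_j)$ be any infinite exchangeable sequence in the interior of $S_{L-1}$, and put $q(y_1,\dots,y_m)=E\prod_{j\le m}\nu_{jy_j}$. Suppose that $g_t$ is not of the form $\int K(\cdot;\mu,\kappa)P_1(d\mu)$ for any $\kappa$ and $P_1$. Then for fixed $n$, as $N\to\infty$,*
$$E\sum_y\int\Big|\hat p(y,x)-\frac{q(Y_1,\dots,Y_n,y)}{q(Y_1,\dots,Y_n)}\Big|\,g_t(x)V(dx)\to0 .$$

The limit does not depend on $x$. The condition that $g_t$ is not a mixture holds for every continuous density that is not infinitely differentiable.

## 4. Application to the unit sphere $S^d$

On $S^d$ we have $|x-\mu|^2/2=1-x'\mu$, so $K$ is the von Mises-Fisher kernel. For $d\ge2$, the results of §2 apply to a DP with von Mises-Fisher or uniform $P_{01}$ and a gamma prior on $\kappa$.

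As an example, take $d=L=2$ and
$$g_t(x)\propto1+|x_3|,\qquad p_t(1,x)=(2+x_1)/4 .$$
The feature density has a crease along the equator, and $\beta=\infty$. For even $\ell\ge2$, the Legendre polynomials satisfy $\int_0^1tP_\ell(t)\,dt=-P_\ell(0)/\{(\ell-1)(\ell+2)\}$, with $|P_\ell(0)|\asymp\ell^{-1/2}$. The normalized coefficients of $g_t$ are therefore of order $\ell^{-2}$ for even $\ell$, and $T_{g_t}(M)\asymp M^{-3/2}$. Hence $g_t$ is regular with $\gamma=3/2$, which gives Table 1.

TABLE 1. Risk in the example.

| Fit | Features used | Excess Brier risk |
|---|---|---|
| conditional | $n$ | at most $n^{-1+o(1)}$ |
| joint | $n$ | $n^{-3/5+o(1)}$ |
| joint | $n^2$ | $n^{-1/5+o(1)}$ |
| joint | $n^3$ | tends to a positive constant |

In the last row, if $a_1\ne a_2$, the misclassification probability tends to $1/2$.

## 5. Discussion

Full support and consistency do not make joint modeling harmless. In model (2.1) the features and the labels share one resolution, and whichever needs the finer one imposes it on the other. Extra data cannot hurt on average over the prior. This does not conflict with our results, because prior draws of $g$ are infinitely differentiable.

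Several questions remain. We determine exponents only, so consistency at $\tau=1+2\gamma/d$ is undecided. For $\xi\le1$ we have no lower bound on the misclassification risk at a single fixed cost. The proofs use a common precision, and marks that are independent of the weights and locations. They do not cover component-specific precisions or the enriched process of [18].

## 6. Appendix

**6.1. Conventions.** In §§6.1-6.4 we assume **A1-A4**. Throughout, $\eta>0$ is small and fixed, and $n$ is large. Constants $c,C$ may depend on $\mathbb X$, the prior, the truth and fixed parameters such as $\eta$, but not on $n$. Put
$$k=n^\xi,\qquad J=\lceil kn^\eta\rceil,\qquad\sigma=\max(1,\kappa)^{-1/2}.$$
Since $\beta,\gamma>0$, we have $\xi<\tau$, so $N/J$ grows like a power of $n$.

Atoms are listed in stick-breaking order, and $S_i$ is the component of observation $i$. We write $B(z,r)$ for a ball in $\mathbb X$, and $P(B)$ for $P(B\times S_{L-1})$. The Hellinger distance is $d_H(f,f')=\|\sqrt f-\sqrt{f'}\|_2$.

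Since $c(\mu,\kappa)\asymp\sigma^d$,
$$K\asymp\sigma^{-d}e^{-|x-\mu|^2/(2\sigma^2)},\qquad|\nabla_x^mK|\le C\sigma^{-m}(1+|x-\mu|/\sigma)^mK.\tag{6.1}$$
Also, $\log K$ is Lipschitz in $\mu$ with constant $C\kappa$, and in $\kappa$ with constant $C$. Weyl's law and the embedding $H^d\subset L^\infty$ give, for $m\ge d$,
$$\|\phi-E_M\phi\|_\infty\le CM^{1-m/d}\|\phi\|_{C^m},\qquad\|E_M\phi\|_\infty\le CM\|\phi\|_2.\tag{6.2}$$
For joint densities $f=gp$ and $f'=g'p'$, the triangle inequality and $d_H(g,g')\le d_H(f,f')$ give
$$\sum_y\int g\,(\sqrt p-\sqrt{p'})^2\le4d_H^2(f,f').\tag{6.3}$$

We use two laws for the parameters, allocations and data. Under $\mathsf Q$, the parameters come from the prior and the rest from the model. Under $\mathsf P$, the data come from $f_t$ and the rest from the posterior. An unmarked $E$ refers to $\mathsf P$.

Events $A_n$ are *negligible* if $\mathsf P(A_n)=O(n^{-A})$ for every $A$. We write $U\prec U'$ if $\{U>n^\eta U'\}$ is negligible for every $\eta>0$.

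**6.2. Prior mass and a change of measure.** The first lemma adapts to manifolds the iterated bias correction and moment matching of [11] and [17]. Put $\|\phi\|_{m,h}=\max_{j\le m}h^j\|\nabla^j\phi\|_\infty$.

LEMMA 6.1. *Let $N^{-1/d}\le h\le1$. Let $u=u_n$ be densities on $\mathbb X\times\mathbb Y$ with $u\ge c$ and $\|u\|_{m,h}\le C_m$ for all $m$. Then for every $\eta>0$ and large $n$, the prior probability that $\|f-u\|_\infty\le1/N$ is at least $\exp(-h^{-d}n^\eta)$.*

PROOF. Let $G_\sigma\phi(x)=(2\pi\sigma^2)^{-d/2}\int e^{-|x-\mu|^2/(2\sigma^2)}\phi(\mu)V(d\mu)$. We first show that, for $\sigma\le h$,
$$\|G_\sigma\phi-\phi\|_{m,h}\le C(\sigma/h)\|\phi\|_{m+1,h}.\tag{6.4}$$
Insert a smooth cutoff to a small fixed neighborhood of the diagonal. The discarded part and its derivatives are $O(\sigma\|\phi\|_\infty)$. In the remaining part substitute $\mu=e(x,\sigma t)$, $t\in\mathbb R^d$, where $e(x,\cdot)$ gives normal coordinates at $x$ in a smooth local frame.

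We have $|x-e(x,v)|^2=|v|^2+O(|v|^3)$, and the Jacobian is $1+O(|v|)$. Both remainders keep their order under differentiation in $x$. The integral therefore equals $\int\phi(e(x,\sigma t))A_\sigma(x,t)\,dt$, where $A_\sigma$ differs from the standard normal density by $O(\sigma e^{-|t|^2/8})$, and so does each $x$-derivative. By the mean value theorem, the $x$-derivatives of order $j\le m$ of $\phi(e(x,\sigma t))-\phi(x)$ are $O(\sigma|t|h^{-j-1}\|\phi\|_{m+1,h})$. Leibniz's rule now gives (6.4).

Restrict $\kappa$ to $[t,2t]$ with $t=h^{-2}n^{2\eta}$. By **A2** this has probability at least $\exp(-Ch^{-d}n^{d\eta})$. Put $\psi_y=\sum_{j<m}(I-G_\sigma)^ju(\cdot,y)$. By (6.4), $\psi_y=u(\cdot,y)+O(n^{-\eta})$ is positive, and
$$G_\sigma\psi_y=u(\cdot,y)-(I-G_\sigma)^mu(\cdot,y)=u(\cdot,y)+O(n^{-m\eta}).$$

Partition $\mathbb X$ into $O(\sigma^{-d}n^{d\eta})$ cells of diameter at most $\sigma n^{-\eta}$. By Carathéodory's theorem, on each cell $\psi_yV$ can be replaced by a positive measure with $O(1)$ atoms in the closed cell and the same ambient moments of degree below $m$. By Taylor's formula, this changes $G_\sigma\psi_y$ by $O(\sigma^{-d}n^{-m\eta})$. Take $m$ large, give these atoms the vertex $e_y$ as mark, and normalize. We obtain a mixture (2.1) within $1/(2N)$ of $u$ in supremum norm. It has $q=O(h^{-d}n^{2d\eta})$ atoms, with weights $w^*$, say.

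The first $q$ stick-breaking weights have joint density at least $w_0^q(1-\sum_{j=1}^qw_j)^{w_0}$. Hence they lie in $\{(1-\epsilon)w^*+\epsilon v:v\ge0,\ \sum v_j\le1\}$ with probability at least
$$w_0^q\epsilon^{q+w_0}\Gamma(w_0+1)/\Gamma(w_0+q+1).$$
Independently, the first $q$ locations and marks are within $\epsilon$ of their targets with probability at least $\epsilon^{Cq}$. The kernel and its Lipschitz constant are bounded by a power of $N$. So for $\epsilon=N^{-C}$ these events imply $\|f-u\|_\infty\le1/N$. The total probability is at least $\exp(-h^{-d}n^{(2d+1)\eta})$, and $\eta$ is arbitrary. $\square$

Let $\mathcal L(f)$ be the likelihood of $\mathcal D$, and let $I_n$ be the prior mean of $\mathcal L(f)/\mathcal L(f_t)$. Then $d\mathsf Q/d\mathsf P=I_n$. The next lemma is the usual device for discarding sets of small prior mass (see [9]), applied to events that may also involve the data.

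LEMMA 6.2. *For every $\eta>0$, the event $\{I_n<e^{-kn^\eta}\}$ is negligible. Consequently, $A_n$ is negligible whenever $\mathsf Q(A_n)\le e^{-kn^\eta}$ for some $\eta>0$ and all large $n$.*

PROOF. Let $h=(kn^\eta)^{-1/d}$. Apply the operator $I-(I-e^{h^2\Delta})^m$ to $g_t$ and $p_t$, and call the results $g_h$ and $p_h$. This operator preserves constants and integrals, and $g_h\to g_t$, $p_h\to p_t$ uniformly. Together with the heat semigroup bound $\|\nabla^je^{h^2\Delta}\phi\|_\infty\le Ch^{-j}\|\phi\|_\infty$, this shows that $u=g_hp_h$ satisfies the conditions of Lemma 6.1.

By the spectral theorem, $\|g_h-g_t\|_2\le Ch^s$ if $s<\gamma$ and $s\le2m$, and likewise for $p_h$ with $\beta$. By (2.3), we can choose the exponents and $m$ so that
$$N\|g_h-g_t\|_2^2+n\|p_h-p_t\|_2^2\le k.$$
Therefore
$$E\frac{\mathcal L(f_t)}{\mathcal L(u)}=\Big(\int \frac{g_t^2}{g_h}\Big)^{N-n}\Big(\sum_y\int \frac{f_t^2}{u}\Big)^n\le e^{Ck}.$$
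By Markov's inequality, $\mathcal L(u)/\mathcal L(f_t)\ge e^{-kn^\eta}$ outside a negligible event. Also $\mathcal L(f)\ge c\mathcal L(u)$ when $\|f-u\|_\infty\le1/N$. Lemma 6.1 then gives $I_n\ge e^{-3kn^{2\eta}}$, which proves the first claim since $\eta$ is arbitrary. The second follows from
$$\mathsf P(A_n)\le\mathsf P(I_n<e^{-kn^{\eta/2}})+e^{kn^{\eta/2}}\mathsf Q(A_n).\qquad\square$$

**6.3. Structure of the posterior.** We next bound the number, width and weight of the components.

LEMMA 6.3.

*(a) The event $\{\sum_{j>J}w_j>1/N\}$ is negligible.*

*(b) $d_H^2(g,g_t)\prec k/N$ and $d_H^2(f,f_t)\prec k/n$.*

*(c) $\sigma^{-d}\prec k$.*

*(d) $\sup_zP(B(z,2\sigma))\prec\sigma^d$ and $\|g\|_\infty\prec1$.*

*(e) If $A_n$ is negligible, then $E(\sigma^{-q}1_{A_n}\mid\mathcal D)\prec n^{-A}$ for all $q,A>0$.*

PROOF. (a) Under the prior, $-\log\sum_{j>J}w_j$ is gamma with shape $J$ and rate $w_0$. So the event has prior probability at most $(w_0\log N)^J/J!\le e^{-J}$. Apply Lemma 6.2.

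(b) We use the sieve of [17]. Put $\kappa_n=N^{2/b_2}$. The event $\{\kappa>\kappa_n\}$ is negligible by **A2** and Lemma 6.2. Consider the densities with $\kappa\le\kappa_n$ and $\sum_{j>J}w_j\le1/N$. Placing $\kappa$ and the first $J$ weights and atoms on polynomially fine grids covers them by $e^{CJ\log n}$ balls of $L^1$ radius $C/N$.

We use the Le Cam-Birgé tests [8, §7]. If a class is covered by $M$ Hellinger balls of radius $\epsilon/4$, then from $r$ observations the truth can be tested against the members at distance above $\epsilon$, with both errors at most $Me^{-cr\epsilon^2}$. Apply this to the $N$ features and to the $n$ labeled pairs, each time with $r\epsilon^2=kn^{2\eta}$. Rejection is negligible. The event that the test accepts while the density is in the sieve and at distance above $\epsilon$ has $\mathsf Q$-probability at most $e^{-ckn^{2\eta}}$, so it is negligible too.

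(c) For a large constant $C_1$, part (a) and (6.1) show that $g$ gives mass at least $3/4$ to $\bigcup_{j\le J}B(\mu_j,C_1\sigma)$. By (b), $g_t$ gives this set mass at least $1/2$. Thus $J\sigma^d\ge c$ outside a negligible event.

(d) Put $\theta_i=(\mu_{S_i},\nu_{S_i})$. Given $\kappa$, $\mathcal D$ and the other $\theta_l$, the law of $\theta_i$ is proportional to
$$K(X_i;\mu,\kappa)\,\nu_{Y_i}\Big(w_0P_0+\sum_{l\ne i}\delta_{\theta_l}\Big)(d\mu\,d\nu),$$
with $\nu_{Y_i}$ omitted if $i>n$. By **A1**, the total mass is at least $c$. So $|X_i-\mu_{S_i}|>\sigma n^\eta$ has conditional probability at most $CN\sigma^{-d}e^{-n^{2\eta}/2}$. By (c), it is negligible that this occurs for some $i$.

By Chernoff's bound on a net, outside a negligible event every ball of radius $r\ge J^{-1/d}$ contains at most $CNr^d$ features. Hence every ball $B$ of radius $3\sigma$ contains at most $CN\sigma^dn^{d\eta}$ of the points $\mu_{S_i}$, counted with multiplicity.

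Given $\kappa$ and the $\theta_i$, the mass $P(B)$ is beta distributed. Its parameters sum to $w_0+N$, and the first is at most $w_0+CN\sigma^dn^{d\eta}$. Its $q$th moment is therefore at most $C_q(\sigma^dn^{d\eta})^q$. Markov's inequality with large $q$, and a union bound over a $\sigma$-net of centers, prove the first claim. The second follows by summing (6.1) over the net.

(e) On $\{\kappa\le\kappa_n\}$, the factor $\sigma^{-q}$ is bounded by a power of $n$, and Markov's inequality applies. For the rest, **A2** gives
$$E\big[\sigma^{-q};\ \kappa>\kappa_n,\ I_n\ge e^{-kn^\eta}\big]\le e^{kn^\eta}\int_{\kappa_n}^\infty\kappa^{q/2}\pi(d\kappa)\le e^{-N},$$
and we use Markov's inequality again. $\square$

The next lemma shows that a rough $g_t$ forces the kernels to be narrow.

LEMMA 6.4. *Suppose $\xi=\tau d/(2\gamma+d)$. For every $\eta>0$ there is an infinite set $\mathcal N_\eta$ of sample sizes along which $\{\sigma^{-d}<kn^{-\eta}\}$ is negligible. If $g_t$ is regular, $\mathcal N_\eta$ contains all large $n$.*

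PROOF. If $\xi=0$ the event is empty. Otherwise we may assume $\eta<\xi$. Put $M_n=\lceil kn^{-\eta/2}\rceil$ and
$$\mathcal N_\eta=\{n:T_{g_t}(M_n)\ge n^{\gamma\eta/(2d)}k/N\}.$$
Note that $M_n^{-2\gamma/d}=n^{\gamma\eta/d+o(1)}k/N$. By (2.2), $T_{g_t}(M)=M^{-2\gamma/d+o(1)}$ along a sequence of $M$, and along all $M$ in the regular case. For each large $M$ in this sequence, the largest $n$ with $M_n\le M$ belongs to $\mathcal N_\eta$, because $T_{g_t}$ is nonincreasing and $M_{n+1}/M_n\to1$. So $\mathcal N_\eta$ is infinite, and it contains all large $n$ in the regular case.

On the event $\{\sigma^{-d}<kn^{-\eta}\}$, the bound $\|g\|_{C^m}\le C\sigma^{-m-d}$ and (6.2) with large $m$ give $\|g-E_{M_n}g\|_2\le1/N$. For $n\in\mathcal N_\eta$ it follows that
$$\|g-g_t\|_2^2\ge cn^{\gamma\eta/(2d)}k/N.$$
This is negligible, since Lemma 6.3(b) and (d) give $\|g-g_t\|_2^2\prec k/N$. $\square$

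LEMMA 6.5. *For every $A$, $\|\hat p-E_J\hat p\|_\infty\prec n^{-A}$.*

PROOF. Given $\kappa$ and the $\theta_i$, the posterior mean of $P$ dominates $w_0P_0/(w_0+N)$. Hence $\hat g\ge c/N$. Splitting (2.1) at $|x-\mu|=\sigma n^{\eta'}$ and using (6.1), we get for any $\eta'>0$
$$|\nabla^mf|\le C(n^{\eta'}/\sigma)^mg+C\sigma^{-m-d}e^{-n^{2\eta'}/4}.$$
Take posterior means and use Lemma 6.3(c) and (e), with $g\le C\sigma^{-d}$ on the exceptional event. This gives $\sup|\nabla^m\hat f|/\hat g\prec k^{m/d}$ for each $m$, and the same bound for $\nabla^m\hat g$. By the quotient rule, $\|\hat p\|_{C^m}\prec k^{m/d}$. Now apply (6.2) with $M=J$ and large $m$. $\square$

We also need a variance bound that remains valid when a mark is close to the boundary of the simplex.

LEMMA 6.6. *Let $\nu$ have law proportional to $e^{\ell(\nu)}\mathrm{Diri}(d\nu;\mathbf a)$, with $\ell$ continuous and concave on $S_{L-1}$. Let $0<\delta\le1/2$ and $b\ge1$. Suppose the event*
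$$\Gamma=\{\ell((1-\delta)\nu+\delta e_l)\ge\ell(\nu)-b\ \text{ for all }l\in\mathbb Y\}$$
*has probability at least $1/4$. Then $\operatorname{tr}\operatorname{Cov}(\nu)\ge c(\delta/b)^2$, where $c>0$ depends only on $\mathbf a$.*

PROOF. Put $t=\delta/b$ and $s=6\{\operatorname{tr}\operatorname{Cov}(\nu)\}^{1/2}$. We may assume $s\le t/L$. Let $\Gamma'$ be the part of $\Gamma$ within distance $s/2$ of the mean. By Chebyshev's inequality it has probability at least $1/8$. Choose $\nu^*\in\Gamma'$ with $\ell(\nu^*)\ge\sup_{\Gamma'}\ell-1$.

By concavity, $\ell\ge\ell(\nu^*)-1$ on the set $U=(1-t)\nu^*+tS_{L-1}$. Comparing the probabilities of $\Gamma'$ and $U$ gives
$$\mathrm{Diri}(|\nu-\nu^*|\le s)\ge\mathrm{Diri}(U)/(8e^2).$$
Relabel so that $\nu^*_L\ge1/L$. The left side is at most $C\prod_{y<L}s(\nu^*_y+s)^{a_y-1}$. Restricting $U$ to the points $(1-t)\nu^*+tv$ with all $v_y\ge1/(2L)$ shows that the right side is at least $c\prod_{y<L}t(\nu^*_y+t)^{a_y-1}$. Since $s/t\le(\nu_y^*+s)/(\nu_y^*+t)\le1$, we obtain $\prod_{y<L}(s/t)^{\min(a_y,1)}\ge c$. Hence $s\ge ct$. $\square$

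**6.4. Proof of Theorem 2.1.**

*Step 1: the upper bound.* By (6.3), convexity of $d_H^2$ and Lemma 6.3(b),
$$R_n\le16\,E\,d_H^2(\hat f,f_t)\le16\,E\,d_H^2(f,f_t)\le Cn^{\xi-1+\eta}.$$

*Step 2: the lower bound when $\xi=d/(2\beta+d)>0$.* We have
$$\|\hat p-p_t\|_2\ge T_{p_t}(J)^{1/2}-\|\hat p-E_J\hat p\|_2.$$
As in the proof of Lemma 6.4, $T_{p_t}(J)\ge J^{-2\beta/d-o(1)}$ along a subsequence, and along all $n$ if $p_t$ is regular. Since $k^{-2\beta/d}=k/n$, Lemma 6.5 gives $R_n\ge n^{\xi-1-2\beta\eta/d-o(1)}$ for these $n$. Let $\eta\downarrow0$.

In Steps 3-5 we suppose that $\xi=\tau d/(2\gamma+d)\le1$ and $n\in\mathcal N_\eta$.

*Step 3: posterior variance forces risk.* The identity below is related to covariance penalties [7] and to the functional variance in [19]. Let $\mathcal D'$ be the data without $(X_n,Y_n)$, and let $E'$ denote posterior expectation given $\mathcal D'$. Let $E_x$ and $\operatorname{Var}_x$ refer to this posterior reweighted by $g(x)^2$. When $(X_n,Y_n)=(x,y)$, Bayes' formula gives
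$$\hat p(y,x)=\frac{E'[f(x,y)^2]}{E'[g(x)f(x,y)]}=E_x\,p(y,x)+\frac{\operatorname{Var}_xp(y,x)}{E_x\,p(y,x)}.$$
Define the linear functional
$$Z(\phi)=\frac1n\sum_{i\le n}\frac{\phi(Y_i,X_i)}{p_t(Y_i,X_i)}-\sum_y\int\phi(y,\cdot)\,g_t .$$
By symmetry, each of the $n$ summands in $Z(\hat p)$ has the same mean. Averaging the last one over $Y_n$ cancels its denominator. Since $\sum_yE_x\,p(y,x)=1$, we get
$$EZ(\hat p)\ge W_n:=E\int\sum_y\operatorname{Var}_xp(y,x)\;g_t(x)V(dx).\tag{6.5}$$

Nonrandom functions have $EZ(\phi)=0$, so
$$EZ(\hat p)=EZ(E_J(\hat p-p_t))+EZ(\hat p-E_J\hat p).$$
The last term is $O(n^{-2})$ by Lemma 6.5, using the second bound in (6.2) on the exceptional event. For the first term, expand in the $JL$ orthonormal basis functions. Each satisfies $EZ(\phi)^2\le C/n$. The Cauchy-Schwarz inequality yields
$$W_n\le C(R_nJ/n)^{1/2}+O(n^{-2}).\tag{6.6}$$

It remains to bound $W_n$ from below. In Steps 4 and 5, $\mathsf P$ and $\mathsf Q$ refer to $\mathcal D'$. Lemmas 6.2-6.4 hold for $\mathcal D'$ with the same proofs and the same $\mathcal N_\eta$.

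*Step 4: most marks can be moved at little cost.* Put $\delta=\frac12(k/n)^{1/2}\le\frac12$. For $l\in\mathbb Y$ and $A\subset\{1,\dots,J\}$, let $f^{A,l}$ be obtained from $f$ by replacing $\nu_j$ with $(1-\delta)\nu_j+\delta e_l$ for all $j\in A$. This leaves $g$ unchanged. Put
$$\Lambda_{jl}=\sum_{i<n}\log\frac{f(X_i,Y_i)}{f^{\{j\},l}(X_i,Y_i)}.$$
We claim that, outside a negligible event,
$$\sum_{j\le J}(\Lambda_{jl})_+\le kn^{2\eta}\qquad\text{for every }l.\tag{6.7}$$

Fix $A$ and $l$, and write $f'=f^{A,l}$ and $f^{\{j\},l}/f=1+u_j$. At a point $(x,y)$ with $y=l$, all $u_j$ are nonnegative. If $y\ne l$, all are nonpositive and $\sum_j u_j\ge-\delta$. In both cases
$$\prod_{j\in A}(1+u_j)\ge1+\sum_{j\in A}u_j=f'/f.$$
Under $\mathsf Q$, given the parameters, the labeled pairs are independent with density $f$. Hence the conditional mean of $\exp(\sum_{j\in A}\Lambda_{jl})$ is at most
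$$\Big\{1+\sum_y\int\frac{(f'-f)^2}{f'}\Big\}^n.$$

We have $f'\ge f/2$ and $|f'-f|\le\min(\delta g,f')$. Let $c_0=\frac14\min p_t$. Where $p\ge c_0$, the integrand is at most $2\delta^2g/c_0$. Where $p<c_0$, it is at most $g\le g(\sqrt p-\sqrt{p_t})^2/c_0$. By (6.3), the sum of the integrals is at most $C\{\delta^2+d_H^2(f,f_t)\}$.

Now use Markov's inequality and a union bound over $A$ and $l$. The event that $nd_H^2(f,f_t)\le kn^\eta$ and (6.7) fails has $\mathsf Q$-probability at most
$$L\,2^J\exp(Ckn^\eta-kn^{2\eta}).$$
Lemmas 6.2 and 6.3(b) prove the claim.

*Step 5: the posterior variance.* Let $\vartheta=(\kappa,(w_j,\mu_j)_{j\ge1})$. Call $\vartheta$ good if
$$\sigma^{-d}\ge kn^{-\eta},\qquad\sum_{j>J}w_j\le\tfrac14,\qquad\sup_zP(B(z,2\sigma))\le n^{2\eta}/k .$$
By Lemmas 6.3 and 6.4, $\vartheta$ is good outside a negligible event.

For good $\vartheta$, the atoms with $j\le J$ and $w_j\ge1/(4J)$ have total mass at least $1/2$. Choose among them, greedily by index, a maximal set $\mathcal J$ whose locations are more than $2\sigma$ apart. The balls $B(\mu_j,2\sigma)$, $j\in\mathcal J$, cover all these atoms, so
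$$|\mathcal J|\ge kn^{-2\eta}/2.$$
Put $\mathcal J=\emptyset$ if $\vartheta$ is not good.

Let $\Omega=\{\sup_xE'g(x)^2\le n^\eta\}$. Its complement is negligible by Lemma 6.3(d) and (e). With $c_y(x)=E_x\,p(y,x)$, which depends on $\mathcal D'$ but not on the parameters,
$$\operatorname{Var}_xp(y,x)=\frac{E'\{f(x,y)-c_y(x)g(x)\}^2}{E'g(x)^2}.$$

Let $\mathcal F_j$ be generated by $\mathcal D'$, $\vartheta$ and all marks except $\nu_j$. Put $v_j=\operatorname{tr}\operatorname{Cov}(\nu_j\mid\mathcal F_j)$. The quantity $f(x,y)-c_y(x)g(x)$ equals $w_jK(x;\mu_j,\kappa)\nu_{jy}$ plus an $\mathcal F_j$-measurable term. So its conditional second moment, summed over $y$, is at least $w_j^2K(x;\mu_j,\kappa)^2v_j$. Integrating over the disjoint balls $B(\mu_j,\sigma)$, $j\in\mathcal J$, and using (6.1), we find
$$W_n\ge cn^{-\eta}E\Big[1_\Omega\sum_{j\in\mathcal J}w_j^2\sigma^{-d}v_j\Big]\ge\frac{cn^{-4\eta}}kE\Big[1_\Omega\sum_{j\in\mathcal J}v_j\Big].\tag{6.8}$$

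Given $\mathcal F_j$, the mark $\nu_j$ has a law of the form in Lemma 6.6. Indeed, $f$ is affine in $\nu_j$ and $g$ does not involve it, so $\ell=\sum_{i<n}\log f(X_i,Y_i)$. Take $b=n^{5\eta}$ and $\Gamma_j=\{\max_l\Lambda_{jl}\le b\}$. The lemma implies
$$v_j\ge c(\delta/b)^2\{\mathsf P(\Gamma_j\mid\mathcal F_j)-\tfrac14\}.$$
Both $\Omega$ and $\{j\in\mathcal J\}$ belong to $\mathcal F_j$. Therefore
$$E\Big[1_\Omega\sum_{j\in\mathcal J}v_j\Big]\ge c(\delta/b)^2\,E\Big[1_\Omega\sum_{j\in\mathcal J}(1_{\Gamma_j}-\tfrac14)\Big].$$

If $\vartheta$ is good and (6.7) holds, then $\Gamma_j$ fails for at most $Lkn^{-3\eta}\le|\mathcal J|/4$ indices $j\le J$. So the last random variable is at least $kn^{-2\eta}/4$ outside a negligible event, and it is always at least $-J$. With (6.8) this gives
$$W_n\ge cn^{-16\eta}k/n.$$
By (6.6), $R_n\ge cn^{-33\eta}k/n$ along $\mathcal N_\eta$. As $\eta$ is arbitrary, Steps 1-5 prove part (a).

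*Step 6: part (b).* Return to the full data. Given $\vartheta$, $\mathcal D$ and the allocations, every mark $\nu_j$ with $j\notin\{S_1,\dots,S_n\}$ has its prior mean $\bar a$. Hence
$$\sum_y\int|\hat p(y,\cdot)-\bar a_y|\,\hat g=\sum_y\int|\hat f(\cdot,y)-\bar a_y\hat g|\le2E\big[\min(1,n\max_jw_j)\mid\mathcal D\big].$$
Since $\xi>1$, the first term attains the maximum in (2.3). Along $\mathcal N_\eta$, Lemmas 6.3(d) and 6.4 give $\max_jw_j\le n^{2\eta}/k$ outside a negligible event. Choosing $2\eta<\xi-1$ makes the right side tend to zero in mean. By Lemma 6.3(b), $E\|\hat g-g_t\|_1\to0$, so $\hat g$ can be replaced by $g_t$. The limit of $R_n$ follows because $\hat p$ is bounded. $\square$

**6.5. Proof of Proposition 2.2.** The conditional posterior is the ordinary posterior for the densities $g_tp$. Take $N=n$, $k=n^{d/(2\beta+d)}$ and $J=\lceil kn^\eta\rceil$. Apply Lemma 6.1 to $u=p_h/V(\mathbb X)$, with $p_h$ as in the proof of Lemma 6.2. The event $\|f-u\|_\infty\le1/n$ implies $\|p-p_h\|_\infty\le C/n$. So the proof of Lemma 6.2 applies to this posterior.

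Put $J'=\lceil kn^{2\eta}\rceil$, and use the sieve $\{\kappa\le J,\ \sum_{j>J'}w_j\le e^{-C_1J}\}$. Its complement has prior probability at most $e^{-bJ}+(w_0C_1J)^{J'}/J'!$, and is therefore negligible.

On the sieve, the ratio of any two kernel values is at most $e^{CJ}$. So for large $C_1$, deleting the atoms with $j>J'$ or $w_j\le e^{-C_1J}$ changes $p$ uniformly by at most $1/n$. At most $J'$ atoms remain, with log-weights in $[-C_1J,0]$. The function $p$ is Lipschitz in these log-weights, the locations, the marks and $\kappa$, with constants polynomial in $n$. Its log covering number in supremum norm, at radius $C/n$, is thus $O(J'\log n)$.

The testing argument of Lemma 6.3(b) now gives $d_H^2(g_tp,f_t)\prec k/n$. By Jensen's inequality, $\tilde R_n\le4E\,d_H^2(g_tp,f_t)$, and the result follows. $\square$

**6.6. Proof of Theorem 3.1.** Let $X_{N+1}\sim g_t$ be the new feature. In this proof, $\mathsf P$ and $\mathsf Q$ refer to the data $X_1,\dots,X_{N+1}$ without labels.

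For each $\epsilon>0$, some weak neighborhood of $g_t$ contains no mixture with a weight above $\epsilon$. Otherwise a sequence of such mixtures would converge weakly to $g_t$. If its precisions had a bounded subsequence, compactness would make $g_t$ a mixture, contrary to assumption. If they tended to infinity, the limit would have a point mass. So Schwartz's theorem [9, Ch. 6] gives $\max_jw_j\to0$ in $\mathsf P$-probability.

Let $N_j$ be the number of features allocated to component $j$. By the Dvoretzky-Kiefer-Wolfowitz inequality,
$$\mathsf Q\big(\max_j|N_j/(N+1)-w_j|>\epsilon\big)\le2e^{-N\epsilon^2/2}.$$
The KL condition implies that, for each $c>0$, the marginal likelihood ratio exceeds $e^{-cN}$ with probability tending to one. The change of measure in Lemma 6.2 then shows that $\max_jN_j/N\to0$ in $\mathsf P$-probability. By exchangeability, for $i\ne l$,
$$\mathsf P(S_i=S_l)=E\sum_j\frac{N_j(N_j-1)}{(N+1)N}\to0 .$$
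Hence the posterior probability $\rho_N$ of a tie among $S_1,\dots,S_n,S_{N+1}$ tends to zero in mean.

Given the features and allocations, the marks retain their prior law. So, given the features, the model probability that observations $1,\dots,n,N+1$ have labels $y_1,\dots,y_n,y$ differs from $q(y_1,\dots,y_n,y)$ by at most $\rho_N$. There are finitely many label strings, and $q$ is positive on each. Dividing by the corresponding probability for $y_1,\dots,y_n$ shows that
$$\hat p(y,X_{N+1})-\frac{q(Y_1,\dots,Y_n,y)}{q(Y_1,\dots,Y_n)}\to0$$
in probability. Bounded convergence completes the proof. $\square$
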